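\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title[Mean excess function]{Finite-sample consistency bands of optimal width for the mean excess function, with a graphical test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a band that contains the mean excess function, with prescribed probability, at all thresholds between a given point and the sample maximum. It is valid for every sample size and every distribution whose right tail has a finite second moment. Its centre depends only on the data and the confidence level. Its half-width is, to first order, the Gaussian one: it involves the variance of the excesses at the current threshold and an iterated logarithm. We prove that no estimator improves the leading constant, even in a small neighbourhood of any given continuous distribution. Graphical goodness of fit tests with guaranteed level follow.

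\medskip
\noindent\textbf{Keywords}: Mean excess function, Simultaneous bands, Sub-Gaussian estimation, Maximal inequalities, Iterated logarithm, Local minimax bounds.
\end{abstract}
\maketitle

\section{Introduction}

Consider a real random variable $X$ with distribution function $F$, survival function $\bar F=1-F$ and upper endpoint $x_F$. Fix a real number $u_0<x_F$. Our only standing assumption is
\begin{equation}\label{hyp}
v=\EE(X-u_0)_+^2<\infty .
\end{equation}
For $u_0\le u<x_F$, the mean excess function and the excess variance are
\[
e(u)=\EE(X-u\mid X>u),\qquad \sigma^2(u)=\operatorname{Var}(X\mid X>u).
\]
Let $X_1,\dots,X_n$ be independent copies of $X$, with maximum $X_{n,n}$, and let $N(u)=\#\{i:X_i>u\}$. For $u\in I_n=[u_0,X_{n,n})$, the plug-in estimators are
\[
e_n(u)=\frac1{N(u)}\sum_{X_i>u}(X_i-u),\qquad
s^2(u)=\frac1{N(u)}\sum_{X_i>u}\big(X_i-u-e_n(u)\big)^2 .
\]
We also write $m(u)=u+e(u)$ and $D_u(x)=(x-m(u))\II_{[x>u]}$, and we set
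\[
V(u)=\bar F(u)\sigma^2(u)=\EE D_u(X)^2=\min_{a\in\RR}\EE\big[(X-a)^2\II_{[X>u]}\big].
\]
The function $V$ is nonincreasing, right continuous and at most $v$. Finally, with $\ee=\exp(1)$, put
\[
r(L,N)=\sqrt{\ee^{2L/N}-1}.
\]
This is equivalent to $\sqrt{2L/N}$ as $L/N\to0$.

\medskip
In extreme value theory the plot of $e_n$ is read at high thresholds, where there are few exceedances and these are often heavy tailed. A band is therefore most useful if it reaches those thresholds and does not rest on a normal approximation.

Lo, Ba, Deme and Seck \cite[Theorem 3]{lo} state a band $e_n\pm E_n/\sqrt n$ of level $1-\varepsilon$ on a fixed interval $[u_0,u_1]$ with $u_1<x_F$. They assume a finite second moment, a H\"older-type condition on $F$, and that $n$ is large. Their $E_n$ is of order $\bar F(u_1)^{-2}$. It does not depend on $\varepsilon$, and this has to be corrected (see Section \ref{sec2}).

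The sharpest earlier bands known to us are asymptotic. Yang \cite{yang} proved weak convergence on compact intervals. Hall and Wellner \cite{hw} identified the limit of $\sqrt n\,\bar F(e_n-e)$ as a Brownian motion run with the clock $V$, and deduced bands on expanding intervals; see also \cite{cch}. Cs\"org\H o and Zitikis \cite{cz} obtained weighted approximations and bands on the whole half-line. Das and Ghosh \cite{dg1,dg2} treated high thresholds under domain of attraction conditions.

For a single mean, Catoni \cite{catoni} and, without knowledge of the variance, Lee and Valiant \cite{lv} obtained deviations with the Gaussian constant $\sqrt2$; see also \cite{pz}. Finite-sample bounds for the expected shortfall at one level are given in \cite{akj,be}. The uniform mean estimators of \cite{bm,lm,minsker,or} give one error bound for a whole class of functions, up to constant factors. They do not give a bound that follows the unknown variance of each function.

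\medskip
Our main result, Theorem \ref{theo3}, provides an estimator $\tilde e_n$ such that, for every $n\ge1$ and every $F$ satisfying \eqref{hyp},
\[
\PP\Big(|\tilde e_n(u)-e(u)|\le\sigma(u)\,r\big(L^*(u),N(u)\big)\ \text{ for all }u\in I_n\Big)\ge1-\varepsilon ,
\]
where
\[
L^*(u)=\lambda(u)+16\log\lambda(u),\qquad
\lambda(u)=10+\log\frac1\varepsilon+\log\Big(1+\log_2\frac v{V(u)}\Big).
\]
No continuity, higher moment or domain of attraction is assumed. When $1\ll\lambda(u)\ll N(u)$, the half-width is equivalent to $\sigma(u)\sqrt{2\lambda(u)/N(u)}$. Theorem \ref{theo4} shows that this is sharp. If the half-width is multiplied by any constant less than $1$, the worst coverage near any continuous $F$ tends to zero, whatever the centre of the band.

We claim nothing new about the estimation of one mean. What is new is that the Gaussian constant and the local variance are obtained at all thresholds at once, in finite samples, and that the price of simultaneity is to first order the same as for Brownian motion.

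\medskip
Section \ref{sec2} treats the plug-in estimator. Section \ref{sec3} introduces a modified estimator and proves an exponential inequality for it. Section \ref{sec4} states the band and its optimality, and Section \ref{sec5} gives applications. A conclusion and an appendix with the remaining proofs close the paper.

All our processes are right continuous in $u$. Their suprema are thus measurable, and Doob's inequalities apply. If $V(u)=0$, all exceedances of $u$ equal $x_F$ almost surely, and all our estimators are exact. We take the half-width to be zero at such thresholds and leave them out of the proofs.

\section{Uniform bound for $e_n(u)$}\label{sec2}

In \cite[Theorem 3]{lo}, the sequence $E_n$ has a finite limit and is free of $\varepsilon$. The statement thus asserts that the coverage tends to $1$. But for continuous $F$, the variable $\sqrt n(e_n(u_0)-e(u_0))$ has a nondegenerate normal limit, so this is impossible. The following version is correct, and holds on all of $I_n$.

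\begin{theorem}\label{theo1}
For all $n\ge1$ and $0<\varepsilon<1$,
\[
\PP\Big(|e_n(u)-e(u)|\le\frac{2\sqrt{nV(u_0)/\varepsilon}}{N(u)}\ \text{ for all }u\in I_n\Big)\ge1-\varepsilon .
\]
For every $n$ and every $\varepsilon\le1/4$, this fails for some $F$ if $2$ is replaced by $1/3$.
\end{theorem}

\noindent\textbf{Proof}. Let $\mathcal F_u$ be generated by the events $\{X_i\le t\}$, $t\le u$, $i\le n$. Given $\mathcal F_u$, the exceedances of $u$ are independent, with the law of $X$ given $X>u$. Put $S(u)=\sum_iD_u(X_i)$, which equals $N(u)(e_n(u)-e(u))$ on $I_n$. Then
\[
\EE(S(u_0)\mid\mathcal F_u)=S(u_0)-S(u),\qquad \EE S(u_0)^2=nV(u_0).
\]
By Doob's inequality, with probability at least $1-\varepsilon$ this martingale and its closing variable $S(u_0)$ are both bounded in absolute value by $\sqrt{nV(u_0)/\varepsilon}$. This proves the first claim.

Now let $X-u_0-1$ be Bernoulli with parameter $2\varepsilon/n$. Then $\sqrt{nV(u_0)/\varepsilon}\le\sqrt2$. With probability at least $1-\ee^{-2\varepsilon}>\varepsilon$, we have $S(u_0)\ge1-2\varepsilon>\sqrt2/3$. \hfill$\square$

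\medskip
So the factor $\varepsilon^{-1/2}$ is unavoidable in this bound. To reach $\sqrt{\log(1/\varepsilon)}$ we move the centre of the band.

\section{Exponential inequality for $e_{n,L}(u)$}\label{sec3}

Fix $L>0$ and $u\in I_n$. Write $N=N(u)$, $r=r(L,N)$ and $\rho=\ee^{-L/N}$, so that $\rho^2(1+r^2)=1$. For $c\in\RR$ and $\gamma>0$, define
\[
\Gamma(c,\gamma)=\prod_{X_i>u}\big(\gamma+(X_i-c)^2\big)^{1/N},\qquad
H(c)=\sup_{\gamma>0}\big(\rho\,\Gamma(c,\gamma)-\gamma\big)\ge0,
\]
\[
m^+=\inf_{c\in\RR}\Big(c+\frac{\sqrt{H(c)}}\rho\Big),\qquad
m^-=\sup_{c\in\RR}\Big(c-\frac{\sqrt{H(c)}}\rho\Big).
\]
Our estimator at level $L$ is
\[
e_{n,L}(u)=\frac{m^++m^-}2-u .
\]
The construction commutes with increasing affine maps of the data and the threshold.

The quantity $H(c)$ is an empirical likelihood lower bound \cite{owen} for the second moment about $c$, written in a dual form like those of \cite{akj,ht}. The inequality $m^-\le m^+$ below is a form of Nishiyama's bound \cite{nish} on the Hellinger distance given means and variances. The proofs do not use these interpretations.

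\begin{theorem}\label{theo2}
Let $n\ge1$ and $L\ge1$. For an interval $A\subset[u_0,x_F)$, put
\[
\pi_L(A)=\PP\Big(|e_{n,L}(u)-e(u)|>\sigma(u)\,r(L,N(u))\ \text{ for some }u\in A\cap I_n\Big).
\]
If $w\in[u_0,x_F)$, $V(w)>0$ and $B(w)=\{u\in[w,x_F):V(u)\ge V(w)/2\}$, then
\begin{equation}\label{block}
\pi_L(B(w))\le1600\,L^{5/2}\ee^{-L}.
\end{equation}
Consequently, if $u_0\le u_1<x_F$ and $V(u_1)>0$, then
\begin{equation}\label{interval}
\pi_L([u_0,u_1])\le1600\Big(1+\log_2\frac{V(u_0)}{V(u_1)}\Big)L^{5/2}\ee^{-L}.
\end{equation}
\end{theorem}

The proof rests on three lemmas.

\begin{lemma}\label{lem1}
We have $m^-\le m^+$ and $|e_{n,L}(u)-e_n(u)|\le s(u)\,r(L,N(u))$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}}. Let $c,c'\in\RR$, $a>\sqrt{H(c)}$, $b>\sqrt{H(c')}$ and $\gamma=ab$. By the Cauchy--Schwarz inequality,
\[
\big(\gamma+(x-c)^2\big)\big((c'-x)^2+\gamma\big)\ge\gamma(c'-c)^2\qquad\text{for all }x .
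\]
Hence
\[
\rho^2ab(c'-c)^2\le\rho\Gamma(c,\gamma)\,\rho\Gamma(c',\gamma)\le(ab+a^2)(ab+b^2)=ab(a+b)^2 .
\]
So $\rho|c'-c|\le\sqrt{H(c)}+\sqrt{H(c')}$, which gives $m^-\le m^+$.

Let $\bar x=u+e_n(u)$ and $s=s(u)$. The arithmetic-geometric mean inequality gives $H(c)\le s^2+(\bar x-c)^2$. Taking $c=\bar x-s/r$ and $c=\bar x+s/r$, we get $m^+\le\bar x+rs$ and $m^-\ge\bar x-rs$. \hfill$\square$

\begin{lemma}\label{lem2}
For $L\ge10$, each of the following statements holds with probability at least $1-\ee^{-L}$:
\begin{enumerate}
\item[(a)] $n\bar F(u)\le2N(u)+2L$ for all $u\in I_n$;
\item[(b)] $N(u)\le\ee^{L}n\bar F(u)$ for all $u\in I_n$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}}. By the quantile transformation, we may write $N(u)=\nu(\bar F(u))$, where $\nu(p)$ counts the points of a uniform sample of size $n$ that lie below $p$. If (a) fails at a point where $N(u)=k\ge1$, then $p_k=(2k+2L)/n<1$ and $\nu(p_k)\le k$. This last event has probability at most
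\[
\ee^k\,\EE\,\ee^{-\nu(p_k)}\le\exp\big(k-(1-\ee^{-1})(2k+2L)\big)\le\ee^{-k/4-5L/4}.
\]
The sum over $k\geq1$ is at most $4\ee^{-5L/4}\le\ee^{-L}$. Statement (b) is Daniels' inequality \cite{daniels}, that is, Doob's inequality for the reverse martingale $\nu(p)/(np)$. \hfill$\square$

\medskip
The next lemma handles all thresholds at once. Put
\[
M_u(c)=\sigma^2(u)+(m(u)-c)^2,\qquad
R_u(c,\gamma)=\prod_{X_i>u}\frac{\gamma+(X_i-c)^2}{\gamma+M_u(c)},
\]
an empty product being $1$.

\begin{lemma}\label{lem3}
For $w\in[u_0,x_F)$, $c\in\RR$ and $\gamma>0$,
\[
\EE\sup_{w\le u<x_F}\big(R_u(c,\gamma)-1\big)_+\le K+\sqrt{2K},\qquad
K=\frac{2nV(w)}{\sqrt{\gamma\,(\gamma+(c-m(w))^2)}} .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}}. We change the measure and then follow the proof of Doob's $L\log L$ inequality. Drop $(c,\gamma)$ from the notation and let $Z=R_w$. The conditional law of the sample given $\mathcal F_u$ shows that $\EE Z=1$ and
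\[
\EE(Z\mid\mathcal F_u)=Z/R_u,\qquad w\le u<x_F .
\]
Under $d\widetilde\PP=Z\,d\PP$, the process $Y_u=R_u/Z$ is therefore a martingale, closed by $Y=1/Z$, with $Y_w=1$. It is bounded because $\gamma>0$. Let $Y^*=\max(Y,\sup_uY_u)$, and let $y$ be the expectation to be bounded. Then $1+y=\EE(ZY^*)=\widetilde\EE Y^*$.

Doob's inequality gives $t\,\widetilde\PP(Y^*>t)\le\widetilde\EE(Y\II_{[Y^*>t]})=\PP(Y^*>t)$. Dividing by $t$, integrating over $t>1$ and using Jensen's inequality, we obtain
\begin{equation}\label{doob}
y\le\EE\log Y^*=\EE\log(ZY^*)-\EE\log Z\le\log(1+y)-\EE\log Z .
\end{equation}

By translation we may assume $m(w)=0$. Let $g(x)=\gamma+(x-c)^2=|x-z|^2$, with $z=c+i\sqrt\gamma$. Since $(\log g)'(x)=2\operatorname{Re}\,(x-z)^{-1}$,
\[
|(\log g)'(x)-(\log g)'(0)|\le\frac{2|x|}{|x-z|\,|z|}\le\frac{2|x|}{\sqrt{\gamma g(0)}} .
\]
It follows that $\EE(\log g(X)\mid X>w)\ge\log g(0)-\sigma^2(w)/\sqrt{\gamma g(0)}$. Moreover,
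\[
\log(\gamma+M_w(c))=\log\big(g(0)+\sigma^2(w)\big)\le\log g(0)+\sigma^2(w)/g(0),
\]
and $g(0)\ge\gamma$. Subtracting and multiplying by $n\bar F(w)$ gives $-\EE\log Z\le K$.

By \eqref{doob}, $y-\log(1+y)\le K$. The left side increases with $y$. It is at least $K$ at $y=K+\sqrt{2K}$, because $1+\sqrt{2K}+K\le\ee^{\sqrt{2K}}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo2}}. We use the method of mixtures \cite{robbins}. The bound \eqref{block} exceeds $1$ for $1\le L\le13$, so let $L\ge13$. After an affine change of variable, $m(w)=0$ and $nV(w)=8L$. Put $b(c)=\max(1,|c|/\sqrt2)$ and
\[
J=\int_\RR\int_0^\infty\sup_{w\le u<x_F}\big(R_u(c,\gamma)-1\big)_+\,\frac{d\gamma\,dc}{b(c)\,(b(c)^2+\gamma)} .
\]
Lemma \ref{lem3} and the computation in Appendix \ref{intcom} give
\begin{equation}\label{EJ}
\EE J\le327L .
\end{equation}

Assume that statement (a) of Lemma \ref{lem2} holds, and that $|e_{n,L}(u)-e(u)|>\sigma(u)r$ at some $u\in B(w)\cap I_n$. We show that $J$ is then large. Write $m=m(u)$ and $\sigma=\sigma(u)$. By Lemma \ref{lem1}, either $m^+>m+r\sigma$ or $m^-<m-r\sigma$. We treat the first case. The second is identical, with $c=m+d$ in place of $c=m-d$ below.

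Since $2V(u)\ge V(w)\ge\EE(X^2\II_{[X>u]})=V(u)+\bar F(u)m^2$, we have $|m|\le\sigma$. Let
\[
M_*=\sigma^2+\frac{\sigma^2}{r^2}=\frac{\sigma^2}{1-\rho^2},\qquad h_*=\sqrt{\frac{M_*}{2L}} .
\]
The inequality $(1-\ee^{-t})^{-1}\ge1/2+1/t$ and statement (a) give
\[
M_*\ge\sigma^2\,\frac{N+L}{2L}\ge\frac{nV(u)}{4L}\ge1 .
\]
Take $h\in[0,h_*]$, and set $d=\sigma/r+h$, $c=m-d$ and $M=M_u(c)=\sigma^2+d^2$. Then $M\ge M_*\ge1$, $c^2\le(\sigma+d)^2\le2M$ and $\sqrt M\le\sqrt{M_*}+h_*$. Thus
\begin{equation}\label{bc}
b(c)\le\sqrt M\le(\sqrt{2L}+1)\,h_* .
\end{equation}

Next, $(1+r^2)M=(d+r\sigma)^2+r^2h^2$ and $(d+r\sigma)^2\ge(1+r^2)M_*$. As $1-\rho^2\le2L/N$, we get
\[
\frac M{\rho^2(d+r\sigma)^2}\le1+(1-\rho^2)\frac{h^2}{M_*}\le1+\frac1N\le\ee^{1/N}.
\]
The inequality $m^+>m+r\sigma$ therefore implies $H(c)>\rho^2(d+r\sigma)^2\ge\ee^{-1/N}M$. So there is $\gamma_0>0$ with $\rho\Gamma(c,\gamma_0)>\ee^{-1/N}(\gamma_0+M)$, that is,
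\[
R_u(c,\gamma_0)>\ee^{L-1}.
\]

With $\theta=1/(\gamma+M)$, we have
\[
\log R_u(c,\gamma)=\sum_{X_i>u}\log\big(1+\theta((X_i-c)^2-M)\big).
\]
This is concave in $\theta$ and vanishes at $\theta=0$. Hence $\log R_u(c,\gamma)\ge(L-1)t$ for $\gamma\ge\gamma_0$, where $t=(\gamma_0+M)/(\gamma+M)$. Using $\ee^{L-1}\ge L^2$, we find
\[
\int_{\gamma_0}^\infty\frac{R_u(c,\gamma)-1}{M+\gamma}\,d\gamma
\ge\int_0^1\frac{\ee^{(L-1)t}-1}t\,dt\ge\frac{\ee^{L-1}-L}{L-1}\ge\frac{\ee^{L-1}}L .
\]
This holds for all $c$ in an interval of length $h_*$. By \eqref{bc},
\[
J\ge\frac{\ee^{L-1}}{L(\sqrt{2L}+1)}\ge\frac{\ee^{L-1}}{1.7\,L^{3/2}} .
\]
Markov's inequality, \eqref{EJ} and Lemma \ref{lem2} now give $\pi_L(B(w))\le(1512L^{5/2}+1)\ee^{-L}$, which proves \eqref{block}.

For $a>0$, a nonempty set $\{u\in[u_0,x_F):a/2<V(u)\le a\}$ has a least element $w$, by right continuity, and is contained in $B(w)$. At most $1+\log_2(V(u_0)/V(u_1))$ such sets are needed to cover $[u_0,u_1]$. This proves \eqref{interval}. \hfill$\square$

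\section{Consistency bands}\label{sec4}

To cover all of $I_n$, the level $L$ must grow with the number of halvings of $V$, and this number is unknown. One cannot expect a single estimator to serve for all levels, since sub-Gaussian mean estimators under a variance assumption alone must be tuned to the level \cite{dllo}. Nor can $V$ be estimated accurately under \eqref{hyp}. We show that the empirical number of halvings is nevertheless sufficient.

Fix $0<\varepsilon<1$, and put
\[
v_n=\frac1n\sum_{i=1}^n(X_i-u_0)_+^2,\qquad V_n(u)=\frac{N(u)}n\,s^2(u),\qquad
\Lambda(t)=10+\log\frac{1+t}\varepsilon .
\]
Like $V$, the function $V_n$ is nonincreasing, and $V_n\le v_n$. Define
\begin{align*}
\lambda(u)&=\Lambda\Big(\log_2\frac v{V(u)}\Big),& L^*(u)&=\lambda(u)+16\log\lambda(u),\\
\hat\lambda(u)&=\Lambda\Big(\log_2\frac{v_n}{V_n(u)}\Big),& \hat L(u)&=\big\lceil\hat\lambda(u)+10\log\hat\lambda(u)\big\rceil .
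\end{align*}
The centre of our band is
\[
\tilde e_n(u)=e_{n,\hat L(u)}(u).
\]
If $V_n(u)=0$, we set $\hat L(u)=\infty$ and $\tilde e_n(u)=e_n(u)$. Both $\tilde e_n$ and $\hat L$ depend only on the sample, $u_0$ and $\varepsilon$.

\begin{theorem}\label{theo3}
Let $F$ satisfy \eqref{hyp}, and let $n\ge1$ and $0<\varepsilon<1$. Put $L(u)=\min(\hat L(u),L^*(u))$. With probability at least $1-\varepsilon$, we have simultaneously for all $u\in[u_0,X_{n,n})$
\begin{equation}\label{band}
|\tilde e_n(u)-e(u)|\le\sigma(u)\sqrt{\ee^{2L(u)/N(u)}-1}
\end{equation}
and
\begin{equation}\label{band2}
|e_n(u)-e(u)|\le\big(\sigma(u)+s(u)\big)\sqrt{\ee^{2L(u)/N(u)}-1}.
\end{equation}
\end{theorem}

For the converse, let $\mathcal N_\eta(F)$ be the set of laws $G\ll F$ with $|dG/dF-1|\le\eta$. A subscript $G$ marks quantities computed under $G$, and $\bar\Phi$ is the standard normal survival function.

\begin{theorem}\label{theo4}
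Let $F$ be continuous and satisfy \eqref{hyp}, and let $0<\eta\le1$. Let $(e_n^\dagger)$ be any sequence of estimators, which may depend on $F$.

\smallskip
\noindent\textup{(a)} For all $0<a<1$ and $0<\varepsilon<1$, as $n\to\infty$,
\[
\inf_{G\in\mathcal N_\eta(F)}\PP_G\Big(|e_n^\dagger-e_G|\le a\,\sigma_G\,r(L_G^*,N)\ \text{ on }I_n\Big)\longrightarrow0 .
\]
\textup{(b)} Let $L\ge1$, $u_0\le u_1<x_F$ and $k=1+\lfloor\log(V(u_0)/V(u_1))/\log(L+1)\rfloor$. Then
\begin{multline*}
\limsup_{n\to\infty}\inf_{G\in\mathcal N_\eta(F)}\PP_G\Big(|e_n^\dagger-e_G|\le\sigma_G\,r(L,N)\ \text{ on }[u_0,u_1]\cap I_n\Big)\\
\le\big(1-2\bar\Phi(\sqrt{2L+2})\big)^k .
\end{multline*}
\end{theorem}

The proofs are given in Appendices \ref{pf3} and \ref{pf4}.

\medskip
\noindent\textbf{Remark 1}. Let $\mathcal K=1+\log_2(V(u_0)/V(u_1))$. By part (b), the worst non-coverage probability of any estimator is asymptotically at least a universal constant times
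\[
\min\Big(1,\frac{\mathcal K\,\ee^{-L}}{\sqrt L\,\log(L+1)}\Big).
\]
So \eqref{interval} is optimal up to a power of $L$. The level needed for coverage $1-\varepsilon$ is $(1+o(1))\log(\mathcal K/\varepsilon)$ as $\mathcal K/\varepsilon\to\infty$. Thus both logarithmic terms in $\lambda(u)$ are needed, each with coefficient one.

\medskip
\noindent\textbf{Remark 2}. For fixed $u$ and large $n$, the Hall--Wellner band has half-width of order $\sqrt{V(u_0)/n}/\bar F(u)$. The half-width in \eqref{band} is at most $(1+o(1))\sqrt{2V(u)L^*(u)/n}/\bar F(u)$. The ratio of the second expression to the first tends to zero with $V(u)$.

\medskip
\noindent\textbf{Remark 3}. The optimality concerns the leading term. The numerical constants have not been optimized, and they are conservative at usual levels: $\hat L\ge39$ when $\varepsilon=0.05$. Where $N(u)$ is of order $L(u)$ or smaller, the band remains valid, but we do not claim that it is optimal.

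\section{Applications}\label{sec5}

\subsection{Usual distributions}

If we use $\hat L$ in \eqref{band}, the only unknown in the half-width is $\sigma(u)$. Some information about it is necessary, by the argument of Bahadur and Savage \cite{bs}. A bound on the slope of $e$ is enough.

\begin{corollary}\label{cor}
Assume \eqref{hyp} and that, for some $\beta\in[0,1)$,
\[
e(t)\le e(u)+\beta(t-u)\qquad\text{whenever }u_0\le u\le t<x_F .
\]
Put $q(u)=\sqrt{(1+\beta)/(1-\beta)}\;r(\hat L(u),N(u))$. For every $n$, with probability at least $1-\varepsilon$,
\[
\frac{\tilde e_n(u)}{1+q(u)}\le e(u)\le\frac{\tilde e_n(u)}{1-q(u)}\qquad\text{for all }u\in I_n\text{ with }q(u)<1 .
\]
\end{corollary}

\noindent\textbf{Proof}. We have
\[
\EE(X-u)_+^2=2\int_u^{x_F}\bar F(t)e(t)\,dt\le2\bar F(u)e(u)^2+\beta\,\EE(X-u)_+^2 .
\]
Hence $\sigma^2(u)\le e(u)^2(1+\beta)/(1-\beta)$, and \eqref{band} gives $|\tilde e_n(u)-e(u)|\le q(u)e(u)$. \hfill$\square$

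\medskip
The case $\beta=0$ covers all laws with a nonincreasing mean excess function, among them the normal, exponential and all other laws with a log-concave density. A generalized Pareto law with index $\xi<1/2$ has slope $\xi/(1-\xi)<1$. For this law, with lower endpoint $u_0$,
\[
\frac v{V(u)}=(2-2\xi)\,\bar F(u)^{-(1-2\xi)} .
\]
The price of simultaneity is then $\log\log(1/\bar F(u))$ to first order.

\subsection{Graphical test}

Let $F_0$ be a fully specified law satisfying \eqref{hyp}, for instance a generalized hyperbolic law with given parameters and finite variance. Reject $F_0$ if an observation exceeds its upper endpoint, or if the plot of $\tilde e_n$ leaves the band $e_{F_0}\pm\sigma_{F_0}\,r(\hat L,N)$. By Theorem \ref{theo3}, the level is at most $\varepsilon$ for every $n$.

Consider next the composite hypothesis that the excess over $u_0$ is generalized Pareto with index at most $\xi_1\in[0,1/2)$. Draw the band of Corollary \ref{cor} with $\beta=\xi_1/(1-\xi_1)$. Reject if it contains no straight line of slope at most $\beta$. The level is again at most $\varepsilon$ for every $n$, and no parameter has to be fitted.

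\section{Conclusion}\label{sec6}

A finite second moment of the right tail suffices for a band around the mean excess function that is valid for every sample size and reaches the sample maximum. To first order its width is the one dictated by the Brownian limit, and no estimator can reduce the leading constant. Finding the best lower-order terms, which matter in moderate samples, remains open.

\section{Appendix}

\subsection{Integral computations}\label{intcom}

We prove \eqref{EJ}. With $m(w)=0$, $nV(w)=8L$ and $\gamma=t^2$, the constant of Lemma \ref{lem3} is $K=16L/(t\sqrt{t^2+c^2})$. Therefore
\[
(K+\sqrt{2K})\,d\gamma\le\Big(\frac{32L}{\sqrt{2t|c|}}+8\sqrt{2L}\Big)dt .
\]
We use the integrals
\[
\int_0^\infty\frac{t^{-1/2}\,dt}{b^2+t^2}=\frac\pi{\sqrt2\,b^{3/2}},\qquad
\int_0^\infty\frac{dt}{b^2+t^2}=\frac\pi{2b},
\]
\[
\int_\RR|c|^{-1/2}b(c)^{-5/2}\,dc=5\cdot2^{1/4},\qquad\int_\RR b(c)^{-2}\,dc=4\sqrt2 .
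\]
By Tonelli's theorem, $\EE J\le80\cdot2^{1/4}\pi L+32\pi\sqrt L$. This is at most $327L$ for $L\ge13$. \hfill$\square$

\subsection{Proof of the consistency bands}\label{pf3}

\subsubsection{A good event}
For integers $j\ge0$, let $\lambda_j=\Lambda(j)$ and
\[
A_j=\{u\in[u_0,x_F):2^{-j-1}v<V(u)\le2^{-j}v\}.
\]
A nonempty $A_j$ has a least element $w_j$, and $A_j\subset B(w_j)$. Consider the following statements, for all $j\ge0$.
\begin{enumerate}
\item[(E1)] $|e_{n,L}(u)-e(u)|\le\sigma(u)r(L,N(u))$ for all $u\in A_j\cap I_n$ and all integers $L\ge\lambda_j+5\log\lambda_j$.
\item[(E2)] $v_n\le\ee^{\lambda_0}v$, and $V_n(u)\le\ee^{2\lambda_j}V(u)$ for all $u\in A_j\cap I_n$.
\item[(E3)] $n\bar F(u)\le(2+2\lambda_0)N(u)$ and $N(u)\le\ee^{\lambda_0}n\bar F(u)$ for all $u\in I_n$.
\end{enumerate}

For $L\ge20$, the function $L^{5/2}\ee^{-L}$ is decreasing, and it is at least halved when $L$ increases by $1$. Also $20\le\lambda_j+5\log\lambda_j\le2.2\lambda_j$. By \eqref{block}, (E1) fails with probability at most
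\[
\sum_{j\ge0}3200\,(2.2\lambda_j)^{5/2}\lambda_j^{-5}\ee^{-\lambda_j}
\le23000\,\ee^{-10}\varepsilon\sum_{k\ge1}\frac1{k(10+\log k)^{5/2}}\le0.03\,\varepsilon .
\]
Here we used that the last series is at most $10^{-5/2}+\frac23\,10^{-3/2}<1/40$.

On $A_j\cap I_n$ we have $V(u)\ge V(w_j)/2$ and $V_n(u)\le n^{-1}\sum_iD_{w_j}(X_i)^2$. The last variable has mean $V(w_j)$. By Markov's inequality, (E2) fails with probability at most $\ee^{-\lambda_0}+2\sum_j\ee^{-2\lambda_j}\le2\ee^{-10}\varepsilon$. By Lemma \ref{lem2}, (E3) fails with probability at most $2\ee^{-10}\varepsilon$. So all three statements hold with probability at least $1-\varepsilon$, and we work on this event.

Fix $j$ and $u\in A_j\cap I_n$, and drop $u$ from the notation. Then $\lambda\ge\lambda_j\ge\lambda_0\ge10$. Put
\[
p=N/n,\qquad\kappa=2+2\lambda,\qquad L_0=\lceil\lambda+5\log\lambda\rceil\le2.3\lambda .
\]
Note that $L_0+1\le L^*$. By (E1) and Lemma \ref{lem1},
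\begin{equation}\label{plug}
|e_n-e|\le(\sigma+s)\,r(L_0,N).
\end{equation}
We shall also use the elementary bounds
\begin{equation}\label{rprop}
r(L,N)\le\frac{\ee^L}{\sqrt N},\qquad
\frac{\partial r}{\partial L}=\frac{\ee^{2L/N}}{Nr}\ge\frac1{\sqrt{2LN}} .
\end{equation}

\subsubsection{The empirical level is large enough}
We claim that $\hat L\ge L_0$. We may assume $V_n>0$. Write
\[
(X-u_0)_+=(\min(X,u)-u_0)_++(X-u)_+ .
\]
By (E3),
\[
v\le2\int_{u_0}^u2(t-u_0)\bar F(t)\,dt+2\bar F(u)(\sigma^2+e^2)\le2\kappa v_n+2\kappa p(\sigma^2+e^2).
\]
Let $\Theta=\max(v_n,p\sigma^2)$. Since $p(e_n^2+s^2)\le v_n$, inequalities \eqref{plug} and \eqref{rprop} give $p\,e^2\le9\ee^{2L_0}\Theta$. Hence
\[
v\le22\kappa\,\ee^{2L_0}\Theta\le\ee^{6\lambda}\Theta .
\]
On the other hand, (E2) and (E3) give $V\ge\ee^{-2\lambda}\max(V_n,p\sigma^2)$. As $V_n\le v_n$,
\[
\frac vV\le\ee^{8\lambda}\,\frac{\max(v_n,p\sigma^2)}{\max(V_n,p\sigma^2)}\le\ee^{8\lambda}\,\frac{v_n}{V_n}.
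\]
Thus $\log_2(v/V)\le\log_2(v_n/V_n)+12\lambda$, and
\[
\lambda\le\hat\lambda+\log(1+12\lambda)\le\hat\lambda+\tfrac52\log\lambda .
\]
Together with $\hat\lambda\ge10$, this implies $\lambda\le2\hat\lambda\le\hat\lambda^{4/3}$. Therefore
\[
\hat\lambda+10\log\hat\lambda\ge\lambda-\tfrac52\log\lambda+\tfrac{15}2\log\lambda=\lambda+5\log\lambda ,
\]
which proves the claim. Now \eqref{plug} yields \eqref{band2}, and (E1) yields
\begin{equation}\label{half}
|\tilde e_n-e|\le\sigma\,r(\hat L,N).
\end{equation}

\subsubsection{A large empirical level does no harm}
It remains to prove that $|\tilde e_n-e|\le\sigma\,r(L^*,N)$. If $s=0$, then $\tilde e_n=e_n=e_{n,L_0}$ by Lemma \ref{lem1}, and (E1) applies. Otherwise let
\[
y=\max\big(\lambda^2,\log(\sigma^2/s^2)\big)\ge100 .
\]
By (E3), $V_n\ge\ee^{-y}p\sigma^2\ge\ee^{-y}V/\kappa$. With (E2), this gives $v_n/V_n\le\ee^{2\lambda+y}v/V$. Since $(2\lambda+y)/\log2\le2y$, we obtain
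\begin{equation}\label{up}
\hat\lambda\le\lambda+\log(1+2y).
\end{equation}

Suppose first that $y=\lambda^2$. Then $\hat\lambda\le\lambda+\frac52\log\lambda\le2\lambda$, so
\[
\hat L\le\lambda+\tfrac52\log\lambda+10\log(2\lambda)+1\le\lambda+16\log\lambda=L^* ,
\]
and \eqref{half} gives the result.

Suppose now that $y>\lambda^2$, so that $s=\sigma\ee^{-y/2}$. The exceedances are then so close to each other that the choice of level hardly matters. Indeed, \eqref{up} gives $\hat\lambda\le0.16y$, whence
\[
L_0\le\hat L\le0.16y+10\log(0.16y)+1\le0.45y .
\]
By Lemma \ref{lem1} and \eqref{rprop},
\[
|\tilde e_n-e_{n,L_0}|\le\frac{2s\,\ee^{\hat L}}{\sqrt N}\le\frac{2\sigma\,\ee^{-\lambda^2/20}}{\sqrt N}
\le\frac\sigma{\sqrt{5\lambda N}}\le\sigma\big(r(L_0+1,N)-r(L_0,N)\big).
\]
Adding (E1) at level $L_0$, we get $|\tilde e_n-e|\le\sigma\,r(L_0+1,N)\le\sigma\,r(L^*,N)$. Theorem \ref{theo3} is proved. \hfill$\square$

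\subsection{Proof of the lower bounds}\label{pf4}

\subsubsection{The H\'ajek--Le Cam bound}
We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv}. Let $(G_\theta)_{\theta\in\RR^k}$ be differentiable in quadratic mean at $0$, with nonsingular information matrix $\Sigma$. Let $\psi$ be differentiable at $0$, with derivative $\dot\psi$. Let $\ell\ge0$ be a loss function with convex and symmetric sublevel sets. Then, for all estimators $T_n$,
\[
\sup_{\mathcal H}\liminf_{n\to\infty}\max_{h\in\mathcal H}\EE_{h/\sqrt n}\,\ell\big(\sqrt n(T_n-\psi(h/\sqrt n))\big)\ge\EE\,\ell(\zeta).
\]
Here $\mathcal H$ ranges over the finite subsets of $\RR^k$, and $\zeta$ is centred normal with covariance $\dot\psi\Sigma^{-1}\dot\psi^\top$.

\subsubsection{Application}
As $F$ is continuous, $V$ is continuous and positive on $[u_0,x_F)$ and tends to $0$ at $x_F$. Given $V(u_0)\ge t_1>\dots>t_k>0$, choose $w_l$ with $V(w_l)=t_l$. The vector $D=(D_{w_1},\dots,D_{w_k})$ is centred under $F$. For $u\le u'$, we have $\EE D_u(X)D_{u'}(X)=V(u')$. So $D$ has the nonsingular covariance matrix $\Sigma=(\min(t_l,t_{l'}))_{l,l'}$. This is also the covariance of $(W(t_l))_l$, where $W$ is a standard Brownian motion.

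Let $\delta=\eta/3$ and
\[
dG_\theta=C(\theta)^{-1}\big(1+\delta\tanh(\theta^\top D/\delta)\big)\,dF ,
\]
where $C(\theta)$ is the normalizing constant. Then $G_\theta\in\mathcal N_\eta(F)$. By dominated convergence, $C(\theta)=1+o(|\theta|)$, and the family is differentiable in quadratic mean at $0$ with score $D$. For $\psi_l(\theta)=\bar F(w_l)e_{G_\theta}(w_l)$, dominated convergence also gives
\[
\psi_l(\theta)-\psi_l(0)=\frac{\bar F(w_l)}{\bar G_\theta(w_l)}\int D_{w_l}\,dG_\theta=(\Sigma\theta)_l+o(|\theta|).
\]
Hence $\dot\psi\Sigma^{-1}\dot\psi^\top=\Sigma$.

Put $L_l=a^2L^*(w_l)$ in case (a), and $L_l=L$ in case (b). Fix $h$ and let $G=G_{h/\sqrt n}$. Then $\sigma_G(w_l)\to\sigma(w_l)$ and $L_G^*(w_l)\to L^*(w_l)$, and $N(w_l)/n\to\bar F(w_l)$ in probability. So $w_l\in I_n$ with probability tending to one. Moreover, the half-width at $w_l$, multiplied by $\sqrt n\,\bar F(w_l)$, tends in probability to $\sqrt{2L_lt_l}$.

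Apply the minimax theorem to $T_n=(\bar F(w_l)e_n^\dagger(w_l))_l$. Take for $\ell$ the indicator of the complement of the closed centred box with half-sides $\sqrt{2L_lt_l}+\alpha$, and then let $\alpha\downarrow0$. The upper limit of the worst coverage is thus at most
\begin{equation}\label{gauss}
\PP\big(|W(t_l)|\le\sqrt{2L_lt_l},\ 1\le l\le k\big).
\end{equation}

In case (a), $L_l=\varphi(t_l)$, where $\varphi$ is continuous and $\varphi(t)\sim a^2\log\log(1/t)$ as $t\downarrow0$. Let the finite set $\{t_l\}$ increase to a dense subset of $(0,V(u_0)]$. Then \eqref{gauss} decreases to
\[
\PP\big(|W(t)|\le\sqrt{2t\varphi(t)}\ \text{ for all }0<t\le V(u_0)\big).
\]
Since $a<1$, this is zero by the law of the iterated logarithm.

In case (b), take $t_l=V(u_0)(L+1)^{1-l}$ for $1\le l\le k$. Then $t_k\ge V(u_1)$, so we can choose all $w_l$ in $[u_0,u_1]$. Given $W(t_{l+1}),\dots,W(t_k)$, the variable $W(t_l)$ is normal with variance at least $t_lL/(L+1)$. It therefore lies in $[-\sqrt{2Lt_l},\sqrt{2Lt_l}]$ with conditional probability at most $1-2\bar\Phi(\sqrt{2L+2})$. Multiplying these $k$ bounds proves Theorem \ref{theo4}. \hfill$\square$

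\end{document}
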